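# Shared false edges of robust selection and multiple testing in Gaussian graphical model selection

Claude

*Autonomous unpublished manuscript*

**Summary.** The graphical lasso tuned by distributionally robust selection (RobSel) has been observed to return almost the same graph as Holm's partial correlation tests. We ask whether the two procedures make the same mistakes. For sparse, well-conditioned models with unit variances and growing dimension $d$, we show that the number of false edges they share is asymptotically Poisson, and we compute its mean. No irrepresentability or minimum signal condition is needed. The mean vanishes unless the sample size is at least of order $d\log d$ and a positive fraction of the variables are nearly independent of all the others. We also show that RobSel controls the family-wise error rate once its edges are pruned, on the same data, at a $p$-value cutoff of roughly $1/d$ for graphs of small degree. The exponent in this cutoff is sharp.

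## 1 Introduction

The conditional independence graph of a Gaussian vector with covariance $\Sigma$ joins $i$ and $j$ when the precision matrix $\Omega=\Sigma^{-1}$ has $\Omega_{ij}\ne0$. It can be estimated from $n$ observations in dimension $d$ by testing every partial correlation with a multiplicity correction, such as Holm's (Drton & Perlman, 2007). It can also be read off the graphical lasso (Yuan & Lin, 2007). The RobSel algorithm of Cisneros-Velarde, Petersen and Oh (2020) tunes the latter from a level $\alpha$, by bootstrapping the radius of a Wasserstein ambiguity set.

Tran, Cisneros-Velarde, Oh and Petersen (2022) interpreted this $\alpha$ as a family-wise error rate (FWER). In their simulations, the Jaccard index between the RobSel and Holm graphs rises with $n$. Any two reasonable procedures will agree on strong edges, however. The informative comparison concerns the other pairs: when one procedure reports a false edge, does the other report it too?

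Earlier work treats the two sides separately. The extreme entries of sample covariance and correlation matrices are well understood (Jiang, 2004; Xiao & Wu, 2013; Heiny, Mikosch & Yslas, 2021). Hero and Rajaratnam (2012) give Poisson limits for partial correlation screening. G'Sell, Taylor and Tibshirani (2013) apply extreme value theory to graphical lasso edges that join different components. Within a component, Ravikumar et al. (2011) exclude false edges under an irrepresentability condition, without which they can persist at every sample size (Meinshausen, 2008). We know of no joint law for the errors of the two procedures, even when $\Sigma=I$.

We find the law of their shared errors without irrepresentability. It is governed by
$$\rho_{ij}^2=(1-d/n)(1-R_i^2)(1-R_j^2),$$
where $R_i^2$ is the population coefficient of determination of variable $i$ on the rest. False edges are shared only where $1-\rho_{ij}^2=O(1/\log d)$, and in that window their intensity has the form of Hüsler and Reiss (1989). The same $\rho_{ij}$ is the ratio of the two detection thresholds for a weak true edge.

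The proof starts from a known fact: a null sample partial correlation is independent of all the other entries of the sample covariance. This conditioning underlies the optimal tests of Koldanov, Koldanov and Pardalos (2016) and the false discovery rate estimator of Luo, Fithian and Lei (2024). Sengupta and Janson (2024) combine its regression analogue with a leave-one-out description of the lasso. We add a deterministic bound, valid along the regularization path, on the number of pairs at which the leave-one-out fit is inaccurate.

## 2 Graphical lasso and partial correlation tests

Let $X_1,\dots,X_n$ be independent $N(0,\Sigma)$ vectors. Put $A=n^{-1}\sum_tX_tX_t^\top$, $H=A-\Sigma$ and $h=\sqrt nH$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The graphical lasso is
$$K_\lambda=\arg\min_{K\succ0}\{\langle A,K\rangle-\log\det K+\lambda\|K\|_1\},$$
and $\hat E_\lambda$ is its edge set. Its inverse $W_\lambda$ is characterized by
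$$W_\lambda=A+\lambda Z,\qquad Z\in\partial\|K_\lambda\|_1.\tag{1}$$

Fix $\alpha\in(0,1)$. RobSel uses the empirical $(1-\alpha)$-quantile $\hat\lambda$ of $\|A^*-A\|_\infty$ over bootstrap resamples, whose number we let tend to infinity. Write $\hat\tau=\sqrt n\hat\lambda$.

Let $\Xi$ be the set of pairs $e=\{i,j\}$ with $\Omega_{ij}=0$. If $r_e$ is the sample partial correlation given all other variables, the test statistic and its $p$-value are
$$z_e=\sqrt{n-d-1}\,\operatorname{arctanh}r_e,\qquad \pi_e=2\bar\Phi(|z_e|),$$
where $\bar\Phi=1-\Phi$ is the normal tail. We study the following combination of the two procedures.

> **Algorithm 1 (pruned RobSel).** Compute $\hat E_{\hat\lambda}$. Given a cutoff $q$, keep the edges with $\pi_e\le q$.

Let $N(q)$ be the number of false edges kept. Write $\ell=\log d$. The asymptotic results use two conditions.

- **(A)** $d\to\infty$ and $n\ge d+\sqrt d$. The eigenvalues of $\Sigma$ lie in $[1/M,M]$ for a fixed $M$. Each row of $\Omega$ has at most $k\le d^{1/4}$ nonzero entries.
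- **(B)** $\Sigma_{ii}=1$ for all $i$.

A deterministic cutoff is *small* if $q\,dk^3\ell^7\to0$. Positive constants $c,C$ may change from line to line, and "whp" means with probability tending to one.

### 2.1 Family-wise error rate control after pruning

Fix $0<\delta\le\bar\lambda$. Call $\lambda\in(0,\bar\lambda]$ *admissible* if $\|H\|_\infty\le\bar\lambda$ and at most $k$ entries $H_{ij}$, $i\le j$, satisfy $|H_{ij}|>\lambda-\delta$.

**Theorem 1 (False edges with small $p$-values).** *Let $n\ge d+2$, let the eigenvalues of $\Sigma$ lie in $[1/M,M]$, and let each row of $\Omega$ have at most $k$ nonzero entries. Put $\omega=1+dk\bar\lambda^2$, and let $q'$ be the null probability that $\pi_e\le q$. There are $c,C$, depending only on $M$, with the following property. If $k\bar\lambda\le c$, then outside an event of probability at most*
$$Cq'\,dk\,\omega^2(\bar\lambda/\delta)^3,$$
*every admissible $\lambda$ and every $e\in\Xi$ with $\pi_e\le q$ satisfy*
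$$|H_e|\ge\lambda+\delta\ \Longrightarrow\ e\in\hat E_\lambda\ \Longrightarrow\ |H_e|>\lambda-\delta.\tag{2}$$

*Proof. Step 1: removing one entry.* Fix $e\in\Xi$, and let $A_{-e}$ collect the other entries of $A$. The Wishart density is proportional to
$$\det(A)^{(n-d-1)/2}\exp(-n\langle\Omega,A\rangle/2),$$
and the exponential does not involve $A_e$. Given $A_{-e}$, Schur complementation shows that $r_e$ is an affine function of $A_e$ with range $(-1,1)$, and that $\det A\propto1-r_e^2$. Hence $r_e$ is independent of $A_{-e}$, and its law depends only on $n-d$.

Let $W^e_\lambda$ be the inverse of the graphical lasso solution under the extra constraint $K_e=0$. It is a function of $A_{-e}$. The constrained solution satisfies (1) at every position except possibly $e$. Therefore
$$e\in\hat E_\lambda\iff|(W_\lambda^e)_e-A_e|>\lambda,\tag{3}$$
and $W_\lambda^e=W_\lambda$ when $e\notin\hat E_\lambda$.

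*Step 2: a bound at one admissible $\lambda$.* This step adapts the Frobenius norm bound of Rothman et al. (2008). Put $\Delta=K_\lambda-\Omega$ and $D(\lambda)=W_\lambda-\Sigma$. If $x_1,\dots,x_d>-1$ are the eigenvalues of $\Sigma^{1/2}\Delta\Sigma^{1/2}$, then
$$Q:=-\langle\Delta,D\rangle=\sum_i\frac{x_i^2}{1+x_i}.$$

Let $F$ consist of the support of $\Omega$ and the positions where $|H_{ij}|>\lambda-\delta$. It has at most $2k$ positions in each row. By (1), $|D_{ij}|\le2\bar\lambda$ everywhere, and $\Delta_{ij}D_{ij}\ge\delta|\Delta_{ij}|$ off $F$. Thus
$$Q+\delta\|\Delta\|_1\le3\bar\lambda\|\Delta_F\|_1.$$
The sign matrix of $\Delta_F$ has operator norm at most $2k$ and squared Frobenius norm at most $2dk$. Also $\sum_{x_i\le1}x_i^2\le2Q$ and $\sum_{x_i>1}x_i\le2Q$. Splitting the spectrum accordingly gives
$$\|\Delta_F\|_1\le C\sqrt{dkQ}+CkQ.$$
When $k\bar\lambda\le c$, the last term can be absorbed. Since $x^2/(1+x)=(1+x)+(1+x)^{-1}-2$, we obtain
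$$Q+\delta\|\Delta\|_1\le Cdk\bar\lambda^2,\qquad \|K_\lambda\|_{\rm op}+\|W_\lambda\|_{\rm op}\le C\omega.\tag{4}$$

*Step 3: a bound along the path.* If $W,W'\succ0$ have operator norms at most $C\omega$ and inverses $K,K'$, then
$$\langle W-W',K'-K\rangle=\|K^{1/2}(W-W')K'^{1/2}\|_F^2\ge c\,\omega^{-2}\|W-W'\|_F^2.$$
Taking $W'=\Sigma$ gives $\|D(\lambda)\|_F^2\le C\omega^2dk\bar\lambda^2$. For admissible $\lambda<\lambda'$, the same inequality and (1) give
$$\frac{\|W_\lambda-W_{\lambda'}\|_F^2}{\lambda'-\lambda}\le C\omega^2\big(\|K_\lambda\|_1-\|K_{\lambda'}\|_1\big).$$
Sum this along any finite increasing sequence of admissible values. The right side telescopes, and by (4) its sum is at most $C\omega^2dk\bar\lambda^2/\delta$. Applying Cauchy–Schwarz to the increments of each entry yields
$$\sum_{i,j}\ \sup_{\lambda\text{ admissible}}D_{ij}(\lambda)^2\le C\omega^2dk\,\bar\lambda^3/\delta,\tag{5}$$
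where an empty supremum is zero.

*Step 4: counting.* Let $B_e$ be the event that some $\lambda$ is admissible when the entry $e$ of $H$ is ignored and satisfies $|(W^e_\lambda)_e-\Sigma_e|\ge\delta$. This event depends only on $A_{-e}$. Suppose it holds with witness $\lambda$.

If $|H_e|>\lambda-\delta$, then at most $k$ other entries of $H$ are as large in absolute value. This can happen for at most $k+1$ pairs $e$.

Otherwise $\lambda$ is admissible, and $|D_e(\lambda)|\ge\delta$. Indeed, if $e$ is selected then $|D_e|\ge\lambda-|H_e|$ by (1), and if it is not then $W_\lambda=W^e_\lambda$.

By (5), every sample therefore satisfies
$$\sum_{e\in\Xi}1_{B_e}\le Cdk\,\omega^2(\bar\lambda/\delta)^3.$$
By Step 1, the probability that $B_e$ and $\pi_e\le q$ both hold for some $e\in\Xi$ is at most $q'\sum_eP(B_e)$. Outside this event, (3) implies (2). ∎

For the asymptotic results we need the joint behavior of $h$ and $z$. Define
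$$\rho_e^2=\frac{1-d/n}{\Omega_{ii}\Omega_{jj}}.$$
Under (B), $1/\Omega_{ii}=1-R_i^2$, so this is the quantity in the introduction. Call a probability *negligible* if it is $O(d^{-C})$ for every $C$.

**Lemma 2.** *Under (A), any bounded number of the variables $h_{ij}$ and $z_e$, $e\in\Xi$, can be coupled within $\ell^{-2}$ of a centered Gaussian vector, except with uniformly negligible probability. In that vector,*
$$\operatorname{Cov}(h_{ij},h_{uv})=\Sigma_{iu}\Sigma_{jv}+\Sigma_{iv}\Sigma_{ju},\qquad \operatorname{Cov}(h_f,z_e)=\rho_e1\{f=e\}.$$
*The covariances of the $z_e$ are given by the first formula, with $\Sigma$ replaced by $\Omega$ rescaled to unit diagonal.*

*Proof.* All error bounds below hold outside events of negligible probability. Let $I$ be the set of vertices involved, and let $\mathbf X$ be the data matrix. Population regression gives $\mathbf X_I=\mathbf M+\mathbf E$. Here $\mathbf M$ is a linear function of $\mathbf X_{I^c}$, and $\mathbf E$ is independent of $\mathbf X_{I^c}$ with rows $E_t\sim N(0,(\Omega_{II})^{-1})$. If $P$ projects onto the column space of $\mathbf X_{I^c}$, then
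$$n\{(A^{-1})_{II}\}^{-1}=\mathbf E^\top(\mathrm{Id}-P)\mathbf E.$$

That column space is spanned by the columns of $\mathbf M$ and by $d-O(1)$ standard Gaussian vectors independent of $(\mathbf M,\mathbf E)$. Rotate $\mathbb R^n$ so that these vectors span the first coordinate axes. This changes neither the statistics nor the law of $(\mathbf M,\mathbf E)$. Now $P$ differs from the projection onto the first $d$ coordinates by a matrix of bounded rank and norm that is independent of $\mathbf E$. The last display thus equals $\sum_{t>d}E_tE_t^\top+O(\ell^2)$.

Put $Y_t=\Omega_{II}E_t$. Expanding the inverse to first order, and using $\Omega_{ij}=0$, gives
$$z_e=\frac{\sum_{t>d}Y_{ti}Y_{tj}}{\sqrt{(n-d)\Omega_{ii}\Omega_{jj}}}+O\Big(\frac{\ell^2}{\sqrt{n-d}}\Big).$$
We have $\operatorname{Cov}(Y_t)=\Omega_{II}$ and $\operatorname{Cov}(X_{t,I},Y_t)=\mathrm{Id}$. By Isserlis' formula, these leading terms and the $h_{ij}$ have the stated covariances.

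They are also linear functions, with bounded coefficients, of two independent standardized Wishart matrices of bounded dimension. These have $d$ and $n-d$ degrees of freedom. By Bartlett's decomposition and quantile coupling of its chi-square variables, such a matrix with $\nu$ degrees of freedom is within $O(\ell^2/\sqrt\nu)$ of a Gaussian matrix with the same covariance. Since $\nu\ge\sqrt d$, the lemma follows. ∎

From now on take $\delta=1/(\ell\sqrt n)$ and $\bar\lambda=C\sqrt{\ell/n}$, with $C$ large enough that $\|H\|_\infty\le\bar\lambda$ whp. Under (A), $k\bar\lambda\to0$ and $\omega\le Ck\ell$. Lemma 2 gives $q'\le2q+d^{-10}$. The exceptional probability in Theorem 1 therefore tends to zero for every small cutoff. We may enlarge $k$ slowly, and so assume $k\to\infty$.

We also use Propositions 2.1 and 4.3 and Lemma A.1 of Chernozhukov, Chetverikov and Kato (2017). Consider normalized sums of $n$ centered i.i.d. vectors in $\mathbb R^p$, with uniformly subexponential coordinates, variances bounded below, and $\log^7(pn)=o(n)$. Their law and their bootstrap law are both approximated by the matching Gaussian law, uniformly over rectangles (in probability, for the bootstrap). Moving the sides of a rectangle by $\epsilon$ changes its Gaussian probability by $O(\epsilon\sqrt{\log p})$. If $G$ is the distribution function of $\|h\|_\infty$, it follows that
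$$G(\hat\tau)\xrightarrow{P}1-\alpha,\qquad \sup_x\{G(x+1/\ell)-G(x)\}\to0.\tag{6}$$

**Corollary 3 (FWER of pruned RobSel).** *Under (A), every small cutoff satisfies $\limsup P(N(q)>0)\le\alpha$.*

*Proof.* The variable $G(\|h\|_\infty)$ is uniform. By (6), the event $\|H\|_\infty+\delta\le\hat\lambda\le\bar\lambda$ has probability tending to $1-\alpha$. On this event $\hat\lambda$ is admissible, and (2) excludes every false edge with $\pi_e\le q$. ∎

When $k=d^{o(1)}$, any cutoff $d^{-1-\epsilon}$ suffices, whereas Holm's is of order $d^{-2}$. Unlike the screen-and-clean method of Wasserman and Roeder (2009), Algorithm 1 does not split the sample.

### 2.2 The law of the shared false edges

For $\beta\in(0,1)$, define $\tau_\beta$ by $d^2\bar\Phi(\tau_\beta)=-\log(1-\beta)$, so that $\tau_\beta\sim2\sqrt\ell$. Put $a=-\log(1-\alpha)$. Let $\xi,\xi'$ be independent standard normal variables, and set $\xi_e=\rho_e\xi+\sqrt{1-\rho_e^2}\,\xi'$. Finally, define
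$$\Psi(\sigma)=E\min\{a,\alpha e^{\sigma\xi-\sigma^2/2}\}
=a\bar\Phi\Big(\frac\sigma2+\frac{\log(a/\alpha)}\sigma\Big)+\alpha\bar\Phi\Big(\frac\sigma2-\frac{\log(a/\alpha)}\sigma\Big).$$
This function decreases strictly from $\Psi(0)=\alpha$ to $\Psi(\infty)=0$. Below, "asymptotically Poisson" refers to total variation distance.

**Theorem 4 (Shared false edges).** *Assume (A) and (B).*

*(i) For every small cutoff $q=2\bar\Phi(t)$, the count $N(q)$ is asymptotically Poisson with mean*
$$\sum_{e\in\Xi}P(|\xi|>\tau_\alpha,\ |\xi_e|\ge t).$$

*(ii) Run RobSel and Holm's procedure at level $\alpha$. The numbers of false edges selected by both, and by Holm's procedure alone, are asymptotically independent Poisson variables with means $\mu$ and $\alpha-\mu$, where*
$$\mu=\binom d2^{-1}\sum_{i<j}\Psi\Big(2\sqrt{(1-\rho_{ij}^2)\log d}\Big).$$

*Proof. Step 1: discarding exceptional positions.* Fix $\beta\in(0,1)$ and write $\tau_0=\tau_\beta$. Call $e\in\Xi$ *regular* if $|\Sigma_e|\le\ell^{-3}$. Lemma 2 gives the following bounds on the probability that $|h_{ij}|\ge\tau_0$ at some other position.

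- Diagonal entries have variance 2 and contribute $O(d\bar\Phi(\tau_0/\sqrt2))=O(\ell^{-1/4})$.
- At most $Cd\ell^6$ off-diagonal entries have $|\Sigma_{ij}|>\ell^{-3}$. Their variances are at most $2-c$, so each contributes $O(d^{-1-c})$.
- The remaining true edges contribute $O(dk\cdot d^{-2})$.

So whp these exceedances occur only at regular pairs. The same holds for $|z_e|\ge\tau_0$ among $e\in\Xi$, since each such event has probability $O(d^{-2})$.

*Step 2: a Poisson limit.* Take finitely many disjoint rectangles $\mathcal R\subset[0,\infty)^2$, each contained in $\{\max(x,y)\ge\tau_0\}$. We claim that the counts
$$\#\{e\in\Xi:(|h_e|,|z_e|)\in\mathcal R\}$$
are asymptotically independent Poisson variables with means $\sum_{e\in\Xi}P((|\xi|,|\xi_e|)\in\mathcal R)$. These means are bounded. By Step 1 it suffices to compute the joint factorial moments of the counts over regular pairs.

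Link two regular pairs if their $h$-covariance or $z$-covariance in Lemma 2 exceeds $\ell^{-6}$ in absolute value. For symmetric $U$ we have $\operatorname{Var}\langle U,h\rangle=2\operatorname{tr}(U\Sigma U\Sigma)$, and the $z$-covariance has the same form. Both covariance matrices therefore have eigenvalues in $[c,C]$. It follows that each pair has at most $C\ell^{12}$ links, and that coordinates belonging to distinct pairs have absolute correlation at most $1-c$.

Fix $u$, and consider $u$-tuples of distinct pairs whose link graph has $v<u$ components. There are at most $d^{2v+o(1)}$ of them. Choose one pair from each component, and a second pair from one nontrivial component. If the tuple is counted, each chosen pair has a signed coordinate at least $\tau_0$. Average the two coordinates from the same component and add the others. The result is at least $v\tau_0$, while its Gaussian counterpart has variance at most $v-c$. The probability is thus at most $d^{-2v-c+o(1)}$, and these tuples contribute $o(1)$.

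For a tuple with no links, the Gaussian covariance matrix is within $O(\ell^{-6})$ of that of independent vectors distributed as $(\xi,\xi_e)$. The matrix square roots then differ by $O(\ell^{-3})$. With Lemma 2, this gives a coupling with error at most $1/\ell$, except with negligible probability.

Moving the sides of $\mathcal R$ by $1/\ell$ changes $P((|\xi|,|\xi_e|)\in\mathcal R)$ by $o(d^{-2})$. Indeed, one coordinate must exceed $\tau_0-1/\ell$, which has probability $O(d^{-2})$. Conditionally on that event, each coordinate has density $O(\sqrt\ell)$, uniformly in $\rho_e$. The probability for an unlinked tuple therefore factorizes up to $o(d^{-2u})$. All but $o(d^{2u})$ tuples are unlinked, and the claim follows.

*Step 3: proof of (i).* Steps 1 and 2 give $G(\tau_\beta)\to1-\beta$ for each $\beta$. By (6), for every sufficiently small fixed $\epsilon>0$, whp
$$\tau_{\alpha+\epsilon}\le\hat\tau-1/\ell<\hat\tau+1/\ell\le\tau_{\alpha-\epsilon}.\tag{7}$$
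Only $O_P(1)$ entries of $|h|$ exceed $\tau_{\alpha+\epsilon}$, so $\hat\lambda$ is admissible whp. The probability that any of them lies in $[\tau_{\alpha+\epsilon},\tau_{\alpha-\epsilon}]$ is $O(\epsilon)+o(1)$. Letting $\epsilon\downarrow0$ and applying Theorem 1 shows that, whp,
$$\{e\in\Xi\cap\hat E_{\hat\lambda}:\pi_e\le q\}=\{e\in\Xi:|h_e|>\tau_\alpha,\ |z_e|\ge t\}.\tag{8}$$
Step 2 now proves (i).

*Step 4: proof of (ii).* Take $q=\alpha/\binom d2$, which is a small cutoff. At most $dk+O_P(1)=o(d^2)$ $p$-values are below $2q$. Holm's procedure therefore stops at a cutoff between $q$ and $(1+o(1))q$, and whp no null $p$-value lies in that range. So its false edges are whp those $e\in\Xi$ with $|z_e|\ge t$, whose expected number tends to $\alpha$.

By (8) and Step 2, it remains to evaluate the mean in (i). Write $\tau=\tau_\alpha$. Mills' ratio gives $\tau(t-\tau)\to\log(a/\alpha)$. Conditionally on $\xi>\tau$, the variable $\tau(\xi-\tau)$ tends in law to a standard exponential variable $\mathcal E$, the event $\xi_e\le-t$ has vanishing probability, and
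$$\tau(\xi_e-\tau)=\rho_e\tau(\xi-\tau)-(1-\rho_e)\tau^2+\tau\sqrt{1-\rho_e^2}\,\xi'.$$
Along any sequence of pairs with $2\sqrt{(1-\rho_e^2)\ell}\to\sigma<\infty$, we get
$$\binom d2P(|\xi|>\tau,|\xi_e|\ge t)\to aP\Big(\mathcal E-\frac{\sigma^2}2+\sigma\xi'>\log\frac a\alpha\Big)=\Psi(\sigma).$$
If $\sigma=\infty$ the limit is zero, because $1-\rho_e\ge(1-\rho_e^2)/2$. Compactness of $[0,\infty]$ makes the approximation uniform over pairs. Summing over $\Xi$, which omits only $o(d^2)$ pairs, gives $\mu+o(1)$. ∎

Since $1-\rho_{ij}^2\asymp d/n+R_i^2+R_j^2$, part (ii) gives two exact criteria. Let $i$ be a uniformly random vertex.

- The procedures share no false edge whp if and only if $(d/n+R_i^2)\log d\to\infty$ in probability.
- RobSel repeats all of Holm's false edges whp if and only if $(d/n+R_i^2)\log d\to0$ in probability.

The first case covers every model satisfying (A) and (B) when $n=o(d\log d)$. It also covers every sample size when the $R_i^2$ are bounded away from zero. In these settings all edges common to the two graphs are whp true, at any fixed level, although Holm's procedure alone errs with probability tending to $1-e^{-\alpha}$.

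Part (i) also gives the exact FWER of Algorithm 1. Let $q=d^{-\theta}$ be small, and suppose the empirical law of $2\rho_e^2$ converges to a law with no atom at $\theta$ and mass $f$ above it. Given $\xi>\tau_\alpha$, we have $\xi_e=2\rho_e\sqrt\ell+O_P(1)$, while $t\sim\sqrt{2\theta\ell}$. Hence
$$P(N(q)>0)\to1-(1-\alpha)^f.$$

### 2.3 Weak true edges

We next compare the procedures on a weak edge inserted at a typical position.

**Theorem 5 (Detection thresholds).** *Assume (A), (B) and $k=d^{o(1)}$, and fix $\kappa>0$. Choose $e=\{i,j\}$ uniformly from $\Xi$. Let $U$ have ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. Draw the data with precision matrix $\Omega-bU$, where $b=2\kappa\sqrt{\ell/n}$. Then RobSel selects $e$ whp if $\kappa>1$ and omits it whp if $\kappa<1$. Moreover,*
$$z_e=2\kappa\rho_e\sqrt\ell+O_P(1).$$

*Proof.* The statistic $r_e$ is distributed as an uncentered sample correlation of $n-d+2$ observations with population correlation $b/\sqrt{\Omega_{ii}\Omega_{jj}}$. This gives the last assertion.

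For the rest, draw $X_t\sim N(0,\Sigma)$ independently of $e$ and put $X_t'=(\mathrm{Id}-b\Sigma U)^{-1/2}X_t$. These vectors have the required law, and primes will refer to them. Whp $\|A\|_{\rm op}\le C$, so
$$A'=A+bV+bS+O_F(b^2),\qquad V=\Sigma U\Sigma,\quad S=\tfrac12(\Sigma UH+HU\Sigma).$$
Here $O_F$ denotes a Frobenius norm bound, and $\|S\|_\infty\le C\bar\lambda$. Since $\Sigma'=\Sigma+bV+O_F(b^2)$, we have $\|h'-h\|_\infty\le1/\ell$ whp. Consequently (7) holds for the RobSel parameter $\lambda$ of the primed data. In particular, $b/\lambda\to\kappa$, and $\lambda$ is whp admissible for the unprimed data. Let $K,W,Z$ solve (1) for the unprimed data at this $\lambda$.

Fix a sufficiently small $\epsilon>0$. Let $\mathcal B$ be the set of positions where $|h_{uv}|>\epsilon\sqrt\ell$, or where $|D_{uv}|\ge\delta$ for some admissible parameter. This set is independent of $e$. By (5) and Markov's inequality, $|\mathcal B|\le d^{2-c}$ whp. Off $\mathcal B$ we have $|Z_{uv}|\le\epsilon$, and hence $K_{uv}=0$.

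Averaging over $e$ shows that the following hold whp.

1. We have $e\notin\mathcal B$ and $\|V_{\mathcal B}\|_F+\|S_{\mathcal B}\|_F\le d^{-c}$. Indeed, the rows of $\Sigma$ and $H$ have bounded Euclidean norm, so each entry of $V$ or $S$ has mean square $O(d^{-2})$ over $e$.
2. Columns $i$ and $j$ of $W-\Sigma$ have Euclidean norm at most $d^{o(1)}\bar\lambda$, by (5).
3. We have $\max_u|\Sigma_{ui}\Sigma_{uj}|=o(1)$, since $\sum_u\Sigma_{ui}^2\Sigma_{uj}^2$ has mean $O(1/d)$. One of the two terms in $V_{uv}=\Sigma_{ui}\Sigma_{vj}+\Sigma_{uj}\Sigma_{vi}$ is therefore $o(1)$. Thus $V_e=1+o(1)$, and all other entries satisfy $|V_{uv}|\le1-1/(2M)$.

For $x=O(\lambda)$, put $\tilde K=K-xU$ and $\tilde W=\tilde K^{-1}$. By (4) and item 2,
$$\tilde W-A'=T+O_F(d^{-c}\lambda),\qquad T=\lambda Z-(b-x)V-bS.$$

If $\kappa<1$, take $x=0$. Then $|T_{uv}|\le(1-c)\lambda$ off $\mathcal B$.

If $\kappa>1$, choose $x$ so that $T_e=-\lambda$. Then $|b-x-\lambda|\le(\epsilon+o(1))\lambda$, so $x\ge c\lambda$. By item 3, $|T_{uv}|<\lambda$ at all other positions off $\mathcal B$.

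In both cases set $\tilde Z=Z$ on $\mathcal B$ and $\tilde Z=T/\lambda$ elsewhere. Then $\tilde Z\in\partial\|\tilde K\|_1$, and by item 1 the residual $R=\tilde W-A'-\lambda\tilde Z$ satisfies $\|R\|_F\le d^{-c}\lambda$. Monotonicity of the subdifferential gives
$$\langle\tilde W-W',K'-\tilde K\rangle\le\langle R,K'-\tilde K\rangle.$$
If $y$ is the vector of eigenvalues of $\tilde W^{1/2}(K'-\tilde K)\tilde W^{1/2}$, this implies
$$\frac{\|y\|_2^2}{1+\|y\|_2}\le C\omega\|R\|_F\|y\|_2.$$
Since $\omega=d^{o(1)}$, we conclude that $\|K'-\tilde K\|_F+\|W'-\tilde W\|_F=o(\lambda)$. For $\kappa>1$ this gives $K'_e=-x+o(\lambda)\ne0$. For $\kappa<1$ it gives $|W'_e-A'_e|<\lambda$, so $K'_e=0$. ∎

On the scale of $\kappa$, the detection thresholds are therefore as follows.

| RobSel | Algorithm 1 with $q=d^{-\theta}$ | Holm |
|:-:|:-:|:-:|
| $1$ | $\max\{1,\sqrt{\theta/2}/\rho_e\}$ | $1/\rho_e$ |

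For example, suppose $\limsup n/d<2$ and $1<\theta<2$. Then the FWER of Algorithm 1 tends to zero, and its detection threshold is $\sqrt{\theta/2}$ times Holm's.

## 3 Examples and numerical values

Both examples use the following result of Witten, Friedman and Simon (2011) and Mazumder and Hastie (2012). The components of $\hat E_\lambda$ are those of the graph $\{|A_{ij}|>\lambda\}$, and the graphical lasso separates over them.

### 3.1 Independent variables and the Jaccard index

**Corollary 6.** *Let $\Sigma=\mathrm{Id}$, $n\ge d+\sqrt d$, and $d\log d/n\to\gamma\in[0,\infty]$ as $d\to\infty$. Put $\psi=\Psi(2\sqrt\gamma)$. The numbers of edges selected by both procedures, by RobSel alone, and by Holm's procedure alone converge to independent Poisson variables with means $\psi$, $a-\psi$ and $\alpha-\psi$. Given that at least one graph is nonempty, their expected Jaccard index tends to $\psi/(a+\alpha-\psi)$.*

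*Proof.* By Step 3 of Theorem 4, whp $|A_e|>\hat\lambda$ exactly when $|h_e|>\tau_\alpha$. By Lemma 2, two such pairs share a vertex with probability $O(d^3\cdot d^{-4})$. So whp these pairs form a matching and are exactly the edges of RobSel. Steps 2 and 4 of that proof give the joint law. Conditionally on the total of the three Poisson variables, the first is binomial with success probability $\psi/(a+\alpha-\psi)$. ∎

Evaluating the formula gives these limits for the conditional mean Jaccard index.

| $\gamma$ | 0 | 0.01 | 0.25 | 1 | 4 | $\infty$ |
|---|---|---|---|---|---|---|
| $\alpha=0.05$ | 0.97 | 0.85 | 0.45 | 0.19 | 0.02 | 0 |
| $\alpha=0.9$ | 0.39 | 0.39 | 0.32 | 0.16 | 0.02 | 0 |

### 3.2 Short chains and sharpness of the cutoff

**Proposition 7.** *Let $\Sigma$ consist of $d/3$ diagonal blocks $(\varrho^{|i-j|})_{1\le i,j\le3}$ with $\varrho=3/4$. If $d\to\infty$, $n\ge d+\sqrt d$ and $dq\to\infty$, then $N(q)\to\infty$ in probability.*

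*Proof.* By Step 3 of Theorem 4, only $O_P(1)$ entries of $|A|$ between blocks exceed $\hat\lambda$. All but $O_P(1)$ blocks are therefore fitted separately. In such a block $W=\Sigma+O(\bar\lambda)$, so $K_{12},K_{23}<0$. By (1),
$$W_{12}=A_{12}-\hat\lambda,\qquad W_{23}=A_{23}-\hat\lambda,\qquad W_{22}=A_{22}+\hat\lambda.$$
If $K_{13}=0$, then $W_{13}=W_{12}W_{23}/W_{22}$, and expansion gives
$$\sqrt n(A_{13}-W_{13})=g+\tfrac{33}{16}\hat\tau+o(1),\tag{9}$$
where $g=n^{-1/2}\sum_t(X_{t1}-\varrho X_{t2})(X_{t3}-\varrho X_{t2})$. This variable is centered and has variance $(1-\varrho^2)^2$. Whp $|g|<\hat\tau$ in every block, and then (9) contradicts (1).

So all but $O_P(1)$ blocks contain the false edge $\{1,3\}$. By Lemma 2, these $d/3$ pairs pass the cutoff with probability $(1+o(1))q$ singly and $(1+o(1))q^2$ two at a time. Chebyshev's inequality completes the proof. ∎

For bounded degree, Corollary 3 thus holds for $q=o(1/(d\log^7d))$ and can fail whenever $q\gg1/d$.

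Equation (9) also applies to a single block with $d=3$ and $n\to\infty$. The false edge then appears with limiting probability at least $1/2$, for every $\alpha$ and with either the bootstrap or the exact quantile. This is the failure of irrepresentability described by Meinshausen (2008). It shows that the FWER bound for unpruned RobSel in Tran et al. (2022) needs a further hypothesis. We have not used that bound.

## 4 Discussion

A high Jaccard index between the RobSel and Holm graphs does not mean that they perform the same test. Unless $n$ is at least of order $d\log d$ and many variables are nearly isolated, their false edges are asymptotically disjoint. Combining them can then give both fewer errors and a lower detection threshold than Holm's procedure alone.

The results have three limitations. They need $n>d$, as Holm's procedure does. The explicit limits assume unit variances, although Theorem 1 and Corollary 3 do not. Finally, convergence is slow: the diagonal of $A$ affects RobSel's calibration at order $(\log d)^{-1/4}$, so the tabulated limits may be poor approximations at moderate $d$.
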